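\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FOLDN}{FO\lambda^{\Delta\mathbb{N}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Pg}{\mathcal{P}}
\newcommand{\HA}{\mathrm{HA}}
\newcommand{\HAD}{\mathrm{HA}_{\D}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\sem}[2]{[\![#1]\!]_{#2}}
\newcommand{\atom}[1]{\langle #1\rangle}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\push}{\mathbin{\bullet}}
\newcommand{\valid}{{\Vdash}\,}
\newcommand{\hyp}{\id{hyp}}
\newcommand{\holds}{\id{holds}}
\newcommand{\der}{\id{der}}
\newcommand{\typeof}{\id{typeof}}

\title{Direct Reasoning with Higher-Order Abstract Syntax in a\\
Meta-Logic Complete Relative to Heyting Arithmetic}
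\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order abstract syntax expresses the hypothetical and generic premises of inference rules by implication and universal quantification. The resulting specifications are not monotone, so logics with induction and case analysis usually reach them through a second, encoded logic. We show that they can be used directly. We extend the meta-logic $\FOLDN$ of McDowell and Miller by three axiom schemes and no new connective: extensionality, choice, and a reflection principle for arbitrary formulas. The extension depends on a finite signature, a finite stratified definition, and a finite set of types for bound variables. For every finite specification in McDowell and Miller's intuitionistic specification logic, it defines a context-indexed predicate that satisfies the clauses with the meta-logic's own implication and quantifier, admits case analysis and induction, and is provably adequate. The extension is conservative over Heyting arithmetic. It is also complete relative to Heyting arithmetic for all first-order statements about derivability, read as stable under substitution. In particular, a $\forall\exists$ metatheorem is derivable exactly when Peano arithmetic proves it for open terms. The extension refutes excluded middle, and we show that a direct encoding of natural deduction cannot be provably adequate in a logic with the usual two-valued model.
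\end{abstract}

\section*{INTRODUCTION}

In higher-order abstract syntax the typing rule for abstraction is the formula
\[
\forall x(\typeof\;x\;T \supset \typeof\;(R\,x)\;U)\;\supset\;\typeof\;(\id{abs}\;R)\;(\id{arr}\;T\;U).
\]
We call such an encoding \emph{direct} when its implication and quantifier belong to the logic in which we reason. If the rule above could be inverted, the substitution lemma would consist of one instantiation and one modus ponens. But $\typeof$ occurs negatively in the premise, so the rule is not part of an inductive definition.

McDowell and Miller [2002] studied this problem in $\FOLDN$, an intuitionistic logic with definitions and natural number induction. They met three obstacles. A direct encoding violates the stratification condition on definitions. An assumed implication cannot be analyzed as a derivation from a hypothesis. An assumed formula $\forall x.B$ does not say that a single derivation works for every $x$. Their response was to write specifications in a separate logic, to encode the sequents of that logic, and where necessary to encode its eigenvariables too. This two-level design is still that of Abella [Gacek et al.\ 2012] and Hybrid [Felty and Momigliano 2012], and the third obstacle led to the quantifier $\nabla$ [Miller and Tiu 2005].

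Two questions lie behind that work. Can a meta-logic keep direct encodings and still analyze them? Can we know that it proves the metatheorems that conventional methods prove, without trying them one at a time? We answer both by a theory $\T$ that adds three axiom schemes to $\FOLDN$. Its parameters are a finite signature, a finite stratified definition, and a finite set of types, of any order, for bound variables. We prove the following.

\begin{enumerate}
\item \emph{Direct encodings.} Take any finite specification in McDowell and Miller's intuitionistic specification logic, whose hypotheses are atomic. Then $\T$ defines a predicate, indexed by a context, that satisfies the clauses literally. The context stays the same when a premise introduces a hypothesis. The theory proves case analysis and induction principles for this predicate, and proves that an atom holds in all contexts exactly when it is derivable (Theorem~\ref{thm:direct}).

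\item \emph{Completeness.} The theory $\T$ is conservative over Heyting arithmetic, $\HA$. A sentence of any logical complexity is derivable in $\T$ exactly when its validity is provable in a conservative extension of $\HA$ (Theorem~\ref{thm:complete}). Here an implication is valid when it holds under every substitution. For $\forall\exists$ statements about derivability, validity is ordinary truth for open terms, and a proof in Peano arithmetic suffices (Theorem~\ref{thm:meta}). The statements need no well-formedness hypotheses, and the clauses need not be higher-order patterns.

\item \emph{The price.} The theory $\T$ refutes excluded middle. The first result fails in every logic that has a two-valued model in which derivability keeps its meaning, and hence in $\FOLDN$ itself (Proposition~\ref{prp:classical}).
\end{enumerate}

The idea is to regard a term with free variables as unfinished. A fresh variable is then a generic term, so $\forall$ expresses generic judgments. A context is a list with an unfinished tail, which can acquire any further hypothesis, so $\supset$ expresses hypothetical judgments. This reading is a Kripke model close to the presheaf models of Hofmann [1999]. Our main task is to axiomatize it completely, and for this we adapt the method by which Kreisel [1968] eliminated lawless sequences. We do not prove a cut-elimination theorem. Consistency and adequacy come from the interpretation in arithmetic.

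Part~I presents $\T$ and derives its basic properties. Part~II determines its strength. Part~III applies the results to specifications.

\section*{Part I: THE META-LOGIC $\T$}

We first fix the language and state the axioms. We then prove, inside $\T$, the lemmas on which completeness rests.

\section{The Language and Axioms of $\T$}
\label{sec:logic}

\subsection{The underlying logic}

The logic $\FOLDN$ is intuitionistic predicate logic over simply typed $\lambda$-terms modulo $\alpha\beta\eta$-conversion. It has no quantification over predicates and treats every type as inhabited. There is a type $\id{nt}$ with constants $z$ and $s$, and a predicate $\id{nat}$ with induction for all formulas. We use the following finitary presentation, in which cut is a rule.

Equality is reflexive. Its left rule derives $t=t',\Gamma\longrightarrow C$ from $\Gamma\rho\longrightarrow C\rho$ if $\rho$ is a most general unifier of $t$ and $t'$, and from no premise if they have no unifier. We allow this rule only for higher-order patterns [Miller 1991]. With cut, it yields Leibniz's law and the injectivity and disjointness of constants for arbitrary terms.

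Every other predicate $p$ has a clause $p\,\bar x\triangleq B_p$, which we use as the axiom $\forall\bar x(p\,\bar x\equiv B_p)$. When we display several clauses for $p$, they are to be merged by means of $\lor$, $\exists$ and $=$. The set $\D$ of clauses is finite and \emph{stratified}. This means that predicates have levels, no predicate in $B_p$ has a higher level than $p$, and those in the antecedent of an implication have a lower level.

The primitive types are $\id{nt}$, $\id{ctx}$, $\id{env}$, and finitely many others, among them a type $\id{atm}$ of atoms. A type built from these others is an \emph{object type}. Fix a finite set $\Op=\{\sigma_1,\dots,\sigma_r\}$ of \emph{open types}. It consists of $\id{ctx}$, all primitive object types, and possibly further object types, and it contains the argument types of its members. A type is \emph{admissible} if all its argument types are open. Free and quantified variables, and the arguments of constants and predicates, must have admissible types. Hence the $\lambda$-bound variables in the normal form of such an argument have open types. We write $\sigma$ for open types and $\tau$ for admissible ones.

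The constants are $z$, $s$, finitely many constants of object type, and
\[
\push:\id{atm}\to\id{ctx}\to\id{ctx},\qquad
\id{init}:\sigma_1\to\cdots\to\sigma_r\to\id{env},\qquad
\id{upd}_\sigma:\id{env}\to\id{nt}\to\sigma\to\id{env}.
\]
Any finite signature of object constants is accommodated by a large enough $\Op$. Note that there is no constant for an empty context.

\subsection{Templates and their instances}

For each open type $\sigma$ fix variables $v^\sigma_0,v^\sigma_1,\dots$, called \emph{holes}. A \emph{template} is a long normal term of admissible type whose free variables are holes. A \emph{substitution} $\theta$ replaces finitely many holes by templates. We normalize after substitution and application. These operations are primitive recursive, since $\Op$ is finite. Inspecting the possible heads of a normal term gives three facts.

\begin{enumerate}
\item[(T1)] A template of type $\id{nt}$ is a numeral $k$, and one of type $\sigma\to\id{nt}$ is $\lambda x.k$.
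\item[(T2)] A template $\varepsilon$ of type $\id{env}$ is a sequence of updates applied to some $\id{init}\;\bar u$. We write $\varepsilon(v^\sigma_n)$ for the template stored by the last $\id{upd}_\sigma$ with index $n$, or for the $\sigma$-component of $\bar u$ if there is no such update.
\item[(T3)] A template of type $\id{ctx}$ is $A_1\push\cdots\push A_n\push v$ for a hole $v$. A template of object type contains no hole of type $\id{ctx}$.
\end{enumerate}

We assume that $\D$ contains the usual clauses for addition and multiplication, so that $\HA$ is interpreted by relativizing to $\id{nat}$. Inside the logic, templates, holes and substitutions are represented by G\"odel numbers. Quantifiers over them are therefore quantifiers over natural numbers.

\begin{table}[t]
\caption{Definitional clauses for environments and evaluation}
\label{tab:ev}
\[
\begin{array}{rcl}
\hline\rule{0pt}{14pt}
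\id{isenv}\;e &\triangleq& \exists n(\id{nat}\;n\land\id{depth}\;e\;n)\\
\id{depth}\;(\id{init}\;\bar y)\;z &\triangleq& \top\\
\id{depth}\;(\id{upd}_\sigma\,e\,m\,x)\;(s\,n) &\triangleq& \id{nat}\;m\land\id{depth}\;e\;n\\[5pt]
\id{val}_\sigma\;(\id{init}\;\bar y)\;n\;y_\sigma &\triangleq& \top\\
\id{val}_\sigma\;(\id{upd}_\sigma\,e\,n\,x)\;n\;x &\triangleq& \top\\
\id{val}_\sigma\;(\id{upd}_{\sigma'}\,e\,m\,y)\;n\;x &\triangleq& v^{\sigma'}_m\neq v^\sigma_n\land\id{val}_\sigma\;e\;n\;x\\[5pt]
\id{ev}\;(c\,u_1\cdots u_k)\;e\;(c\,y_1\cdots y_k) &\triangleq& \bigwedge_i\id{ev}\;u_i\;e\;y_i\\
\id{ev}\;(v^\sigma_n\,u_1\cdots u_k)\;e\;(f\,y_1\cdots y_k) &\triangleq& \id{val}_\sigma\;e\;n\;f\land\bigwedge_i\id{ev}\;u_i\;e\;y_i\\[3pt]
\hline
\end{array}
\]
\end{table}

We also assume that $\D$ contains the clauses of Table~\ref{tab:ev}. From now on $e$ ranges over \emph{environments}, that is, over terms satisfying $\id{isenv}$. By induction on its depth, an environment gives each hole $v$ exactly one value $e(v)$. We write $e[v\mapsto x]$ for an update.

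The formula $\id{ev}\;u\;e\;x$ says that $x$ results from filling the holes of $u$ according to $e$. There is one predicate $\id{ev}$ for each primitive type, with a clause for each suitable constant $c$ and each suitable type of hole. The template displayed as its first argument stands for an arithmetic condition on a G\"odel number. At a type $\sigma\to\tau$,
\[
\id{ev}\;u\;e\;F\quad\text{abbreviates}\quad\forall x.\;\id{ev}\;(u\,v)\;(e[v\mapsto x])\;(F\,x),
\]
where $v$ is the first hole of type $\sigma$ not in $u$. These clauses are stratified.

\subsection{The axioms}

We call $\bar x$ an \emph{instance} of the templates $\bar u$, and write $\id{inst}(\bar u,\bar x)$, if $\exists e\bigwedge_i\id{ev}\;u_i\;e\;x_i$. For a formula $B(\bar x)$, let
\[
\Box B(\bar u)\quad\text{abbreviate}\quad\forall\bar x(\id{inst}(\bar u,\bar x)\supset B(\bar x)).
\]
The theory $\T$ adds the universal closures of the following formulas to the logic above.
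\[
\begin{array}{ll}
\text{Extensionality} & \forall_\sigma x(F\,x=F'x)\supset F=F'\\[3pt]
\text{Choice} & \forall_\sigma x\,\exists_\tau y\,B(x,y)\supset\exists_{\sigma\to\tau}F\,\forall_\sigma x\,B(x,F\,x)\\[3pt]
\text{Reflection} & B(\bar x)\supset\exists\bar u\,(\id{inst}(\bar u,\bar x)\land\Box B(\bar u))
\end{array}
\]
In Choice, $B$ may have any parameters. In Reflection, the free variables of $B$ other than $\bar x$ must have type $\id{nt}$.

The only functions in the logic are $\lambda$-terms. Choice therefore says that a witness depends on $x$ by substitution alone. Reflection extends to all formulas the principle behind the left rule for equality: every solution is an instance of a term pattern all of whose instances are solutions.

\section{Some Derived Principles}
\label{sec:derived}

All statements in this section are proved in $\T$, separately for each choice of the types and formulas involved. Case distinctions on templates are decidable, since templates are numbers. Case distinctions on constants and on the types of holes are finite.

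\begin{lemma}[Evaluation]\label{lem:eval}\leavevmode
\begin{enumerate}
\item For all $u$ and $e$ there is exactly one $x$ with $\id{ev}\;u\;e\;x$. We write $\sem{u}{e}$ for it. It depends only on the values of $e$ at the holes of $u$.
\item $\sem{v}{e}=e(v)$ and $\sem{u\,w}{e}=\sem{u}{e}\,\sem{w}{e}$. If $e'(v)=\sem{v\theta}{e}$ for every hole $v$ of $u$, then $\sem{u\theta}{e}=\sem{u}{e'}$. In particular, every instance of $\bar u\theta$ is an instance of $\bar u$.
\item $\sem{t(\bar u)}{e}=t(\sem{\bar u}{e})$ for each term $t(\bar x)$ of admissible type.
\item The numeral for $k$ evaluates to $k$. If $\varepsilon$ has type $\id{env}$, then $\sem{\varepsilon}{e}$ is an environment whose value at $v$ is $\sem{\varepsilon(v)}{e}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Use induction on the size of $u$, simultaneously for the finitely many types that its subterms can have. At a primitive type the head of $u$ selects one clause, and the induction hypothesis applies to the arguments. At a type $\sigma\to\tau$ it gives, for each $x$, a unique $y$ with $\id{ev}\;(u\,v)\;(e[v\mapsto x])\;y$. Choice collects these into a function, which is unique by Extensionality. The same induction proves the last claim.

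(2) Suppose first that $\theta$ sends holes to holes and $e'(v)=e(v\theta)$ for the holes of $u$. Then $\sem{u\theta}{e}=\sem{u}{e'}$ by induction on $u$. For an abstraction, extend $\theta$ to send the first hole not in $u$ to the first hole not in $u\theta$, and use Extensionality. It follows that
\begin{equation}\label{eq:fresh}
\sem{u}{e}\;x=\sem{u\,b}{e[b\mapsto x]}\qquad\text{for every hole $b$ of the right type not in $u$.}
\end{equation}
From this and Extensionality, induction on the type of $v$ gives $\sem{v}{e}=e(v)$.

For general $\theta$, use an external induction on the largest order of a hole moved by $\theta$, and within it an induction on $u$. If the head of $u$ is a constant or an unmoved hole, apply the inner hypothesis to the arguments. For an abstraction, use (\ref{eq:fresh}) with $b$ fresh for $u$ and $\theta$. Finally let $u=v\,\bar r$, where $\theta$ moves $v$ to $w$. Then $u\theta=(w\,\bar b)[\bar r\theta/\bar b]$ for fresh holes $\bar b$ of lower order than $v$. The outer hypothesis, (\ref{eq:fresh}) and the inner hypothesis give
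\[
\sem{u\theta}{e}=\sem{w}{e}\,\sem{\bar r\theta}{e}=e'(v)\,\sem{\bar r}{e'}=\sem{u}{e'}.
\]
The equation for application follows in the same way from $u\,w=(u\,b)[w/b]$. For any $e$ and $\theta$, a suitable $e'$ is obtained by finitely many updates.

(3) Use induction on the long normal form of $t$, with (2), (\ref{eq:fresh}) and Extensionality.

(4) Use induction on $k$ and on $\varepsilon$.
\end{proof}

Thus $\Box B(\bar u)$ is equivalent to $\forall e\,B(\sem{\bar u}{e})$.

\begin{lemma}[Naming and Uniformity]\label{lem:name}\leavevmode
\begin{enumerate}
\item Given $x$, $e$, and a finite set $V$ of holes, there are a template $u$ with no hole in $V$ and an environment $e'$ agreeing with $e$ on $V$ such that $\sem{u}{e'}=x$.
\item If $\forall_\sigma x\,\exists n(\id{nat}\;n\land B)$, then $\exists n(\id{nat}\;n\land\forall_\sigma x\,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Reflection for the formula $\top$ gives $x=\sem{u_0}{e_0}$. Rename the holes of $u_0$ injectively to holes outside $V$, and update $e$ at the new holes with the corresponding values of $e_0$.

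(2) Choice gives a witness function $F:\sigma\to\id{nt}$. By (1) it is the value of a template, which by (T1) is $\lambda x.k$. Hence $F\,x=k$ for all $x$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
If $\sem{u}{e}=\sem{u'}{e}$ for every $e$, then $u=u'$.
\end{lemma}

\begin{proof}
Use induction on the size of $u$. At an arrow type, apply both templates to a fresh hole. At a primitive type, write $u=h\,u_1\cdots u_k$ and $u'=h'\,u'_1\cdots u'_l$. Let $\bar v$ list, without repetition, those of $h$ and $h'$ that are holes. Fix $e$. Choice gives $Y_i$ and $Y'_j$ such that, for all $\bar x$,
\[
Y_i\,\bar x=\sem{u_i}{e[\bar v\mapsto\bar x]},\qquad Y'_j\,\bar x=\sem{u'_j}{e[\bar v\mapsto\bar x]}.
\]
By the assumption and Extensionality,
\[
\lambda\bar x.\,h\,(Y_1\,\bar x)\cdots(Y_k\,\bar x)\;=\;\lambda\bar x.\,h'\,(Y'_1\,\bar x)\cdots(Y'_l\,\bar x),
\]
where a head that is a hole has been replaced by the corresponding bound variable. This is an equation between patterns with rigid heads, and only finitely many such equations arise. If $h\neq h'$, the left rule for equality refutes it. If $h=h'$, that rule gives $Y_i=Y'_i$, and hence $\sem{u_i}{e}=\sem{u'_i}{e}$. Since $e$ was arbitrary, the induction hypothesis gives $u_i=u'_i$.
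\end{proof}

The next lemma is a choice principle for all the holes of a template at once. It is not a finite iteration of Choice, because the number of holes is a variable of the theory, while each use of Choice lengthens the type of the witness. We keep the type fixed by turning the witness back into a template after each hole.

\begin{lemma}[Witnesses]\label{lem:wit}
Let $B(\bar x,y)$ have no other free variables except of type $\id{nt}$. If $\forall e\,\exists y\,B(\sem{\bar u}{e},y)$, then there is a template $w$ with $\forall e\,B(\sem{\bar u}{e},\sem{w}{e})$.
\end{lemma}

\begin{proof}
Let $V=\{v_1,\dots,v_m\}$ be the set of holes of $\bar u$. Write $C(e,y)$ for $B(\sem{\bar u}{e},y)$; it depends on $e$ only through the values on $V$. Call a pair $(w,e_0)$ \emph{$j$-good} if $C(e',\sem{w}{e'})$ holds for every $e'$ that agrees with $e_0$ at all holes other than $v_1,\dots,v_j$. We prove by induction on $j\le m$:
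\begin{quote}
for every $e$ there is a $j$-good pair $(w,e_0)$ such that $e_0$ agrees with $e$ on $V$.
\end{quote}
For $j=0$, take $y$ with $C(e,y)$ and apply Lemma~\ref{lem:name}(1).

For the step, fix $e$, and let $v=v_{j+1}$ have type $\sigma$. For each $x:\sigma$, apply the induction hypothesis to $e[v\mapsto x]$. By Lemma~\ref{lem:name}(2), one template $w$ serves for all $x$. By Choice there is $E:\sigma\to\id{env}$ such that, for all $x$, the term $E\,x$ is an environment agreeing with $e[v\mapsto x]$ on $V$, and $(w,E\,x)$ is $j$-good.

For each hole $a$ of $w$ outside $V$, Choice gives a function that sends $x$ to $(E\,x)(a)$. Name these functions one after another by Lemma~\ref{lem:name}(1), each time protecting $V$ and the holes already used. This is an induction on the number of holes $a$. It yields templates $r_a$ with no hole in $V$, and one environment $e_1$ agreeing with $e$ on $V$, such that
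\[
\sem{r_a}{e_1}\;x=(E\,x)(a)\qquad\text{for all such $a$ and all $x$.}
\]
Let $w'$ result from $w$ by simultaneously replacing each $a$ by $r_a\,v$.

We claim that $(w',e_1)$ is $(j+1)$-good. Let $e'$ agree with $e_1$ except at $v_1,\dots,v_{j+1}$, and put $x=e'(v)$. Let $e''$ be $E\,x$ updated at $v_1,\dots,v_j$ with the values of $e'$. Then $e''$ agrees with $e'$ on $V$, and
\[
e''(a)=(E\,x)(a)=\sem{r_a\,v}{e'}
\]
for each hole $a$ of $w$ outside $V$. So $\sem{w'}{e'}=\sem{w}{e''}$. Since $(w,E\,x)$ is $j$-good, we have $C(e'',\sem{w}{e''})$, and therefore $C(e',\sem{w'}{e'})$. This completes the induction.

We now have an $m$-good pair $(w,e_0)$, and it remains to remove the dependence on $e_0$. The formula ``$e_0$ is an environment and $(w,e_0)$ is $m$-good'' has only numerical parameters. By Reflection there is a template $\varepsilon$ such that $(w,\sem{\varepsilon}{e})$ is $m$-good for every $e$. Let $w''$ result from $w$ by replacing each hole $a\notin V$ by $\varepsilon(a)$. Given $e$, let $e'$ be $\sem{\varepsilon}{e}$ updated on $V$ with the values of $e$. Then $C(e',\sem{w}{e'})$ holds, and $\sem{w}{e'}=\sem{w''}{e}$ by Lemma~\ref{lem:eval}(2,4). Hence $C(e,\sem{w''}{e})$.
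\end{proof}

\begin{lemma}[Matching]\label{lem:match}
If every instance of $\bar u'$ is an instance of $\bar u$, then $\bar u'=\bar u\theta$ for some $\theta$.
\end{lemma}

\begin{proof}
For every $e$ there is an environment $y$ with $\sem{\bar u}{y}=\sem{\bar u'}{e}$. Apply Lemma~\ref{lem:wit} to $\bar u'$, with $\bar u$ as numerical parameters. We obtain a template $\varepsilon$ such that $y=\sem{\varepsilon}{e}$ always works. Let $\theta$ send each hole $v$ of $\bar u$ to $\varepsilon(v)$. Then $\sem{\bar u\theta}{e}=\sem{\bar u'}{e}$ for all $e$, and Lemma~\ref{lem:sep} applies.
\end{proof}

\section*{Part II: THE STRENGTH OF $\T$}

We define validity in arithmetic and show that every theorem of $\T$ is provably valid. The lemmas of Part~I then give the converse.

\section{An interpretation in arithmetic}
\label{sec:sound}

For each defined predicate $p$, add a predicate $\hat p$ to the language of $\HA$. Let $B(\bar x)$ be a formula with all its free variables displayed, and let $\bar u$ range over templates of the corresponding types. We define a formula $\valid B(\bar u)$ of the extended language, read ``$B$ is \emph{valid} at $\bar u$''. The translation commutes with $\top$, $\bot$, $\land$ and $\lor$, and
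\[
\begin{array}{lcl}
\valid(t=t')(\bar u) &\text{is}& \text{the templates $t(\bar u)$ and $t'(\bar u)$ are identical},\\
\valid(\id{nat}\;t)(\bar u) &\text{is}& \top,\\
\valid(p\,\bar t\,)(\bar u) &\text{is}& \hat p(\bar t(\bar u)),\\
\valid(B\supset C)(\bar u) &\text{is}& \forall\theta\,(\valid B(\bar u\theta)\to\valid C(\bar u\theta)),\\
\valid(\exists y\,B)(\bar u) &\text{is}& \exists w\;\valid B(\bar u,w),\\
\valid(\forall y\,B)(\bar u) &\text{is}& \forall\theta\,\forall w\;\valid B(\bar u\theta,w).
\end{array}
\]
The theory $\HAD$ is $\HA$ with induction for the extended language and, for each $p$, the axiom
\[
\hat p(\bar u)\;\leftrightarrow\;\text{$\bar u$ are templates of the right types and }\forall\theta\;\valid B_p(\bar u\theta).
\]

We use the following result of Arai [2011, Theorem 1]. Extend $\HA$ by predicates $I_1,\dots,I_n$, by induction for all formulas, and by axioms $I_k(x)\leftrightarrow\Phi_k(x)$. Suppose that $\Phi_k$ contains no $I_j$ with $j>k$, and that $I_k$ does not occur in it within the antecedent of an implication. Then the extension is conservative over $\HA$. Since $\D$ is stratified, $\HAD$ has this form once the predicates of each level are coded into one. So \emph{$\HAD$ is conservative over $\HA$}.

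\begin{lemma}\label{lem:valid}
$\HAD$ proves the following.
\begin{enumerate}
\item If $\valid B(\bar u)$, then $\valid B(\bar u\theta)$.
\item $\valid(B[t/y])(\bar u)\leftrightarrow\valid B(\bar u,t(\bar u))$, and $\hat p(\bar u)\leftrightarrow\valid B_p(\bar u)$.
\item $\valid(\forall_\sigma y\,B)(\bar u)\leftrightarrow\valid B(\bar u,v)$ for any hole $v$ of type $\sigma$ not in $\bar u$.
\item An arithmetic formula is valid at given numerals if and only if it holds of the corresponding numbers.
\item $\valid\id{inst}(\bar u,\bar w)$ if and only if $\bar w=\bar u\theta$ for some $\theta$. Here $\bar u$ is supplied as the numerals of its G\"odel numbers.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) and the first half of (2) are inductions on $B$. For $\hat p$, part (1) follows from its axiom by composing substitutions. The second half of (2) then follows from (1).

In (3), the forward direction is an instance of the definition. Conversely, given $\theta$ and $w$, apply (1) to the substitution that agrees with $\theta$ on the holes of $\bar u$ and sends $v$ to $w$.

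For (4), induction and (2) show that the predicates for addition and multiplication have their usual meaning. The rest is an induction on the formula, since templates of type $\id{nt}$ are numerals and substitutions fix them.

For (5), induction on a template $\varepsilon$ of type $\id{env}$ shows that $\id{isenv}\;\varepsilon$ is valid, and that $\id{val}_\sigma\;\varepsilon\;n\;w$ is valid exactly when $w=\varepsilon(v^\sigma_n)$. Write $u\varepsilon$ for the result of replacing each hole $v$ of $u$ by $\varepsilon(v)$. We show by induction on $u$ that $\id{ev}\;u\;\varepsilon\;w$ is valid exactly when $w=u\varepsilon$. At a primitive type this is read off the clauses. At an arrow type, (3) and the induction hypothesis reduce validity to $w\,b=(u\varepsilon)\,b$ for a fresh hole $b$, which says that $w=u\varepsilon$. Finally, every $\theta$ agrees with some $\varepsilon$ on the holes of $\bar u$.
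\end{proof}

\begin{proposition}[Soundness]\label{prp:sound}
If $\Gamma\longrightarrow C$ is derivable in $\T$, then $\HAD$ proves that $C$ is valid at every $\bar u$ at which all members of $\Gamma$ are valid.
\end{proposition}

\begin{proof}
Use induction on the derivation. The logical rules are checked as for Kripke semantics, by Lemma~\ref{lem:valid}(1,2). A free variable that disappears in an inference, and is not its eigenvariable, may be given any template; every admissible type has one. The axioms for defined predicates follow from Lemma~\ref{lem:valid}(2). By (T1), the induction rule becomes induction in $\HAD$.

For the left rule of equality we need that all templates solving the given equation are instances of its most general unifier, and that there are none if unification fails. The pattern unification algorithm [Miller 1991] treats this one equation in finitely many steps. Each step decomposes rigid terms, permutes or discards arguments, eliminates a variable, or detects a clash or an occurrence. Its correctness is an elementary fact about normal forms, provable in $\HA$.

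Suppose that $\forall x(F\,x=F'x)$ is valid. Then $F\,v$ and $F'v$ are identical for a fresh hole $v$, so $F$ and $F'$ are identical. This verifies Extensionality.

Suppose that $\forall_\sigma x\,\exists y\,B$ is valid at $\bar u$. Take a fresh hole $v$ and a template $w$ with $\valid B(\bar u,v,w)$, and put $F=\lambda v.w$. Then $F\,v=w$ and $v$ does not occur in $F$. By Lemma~\ref{lem:valid}(2,3), the formula $\forall x\,B(x,F\,x)$ is valid. This verifies Choice.

For Reflection, suppose $\valid B(\bar w)$, and take $\bar w$ itself as the required templates. By Lemma~\ref{lem:valid}(5), their instances are the tuples $\bar w\theta$, and $\bar w$ is one of them. The formula $B$ is valid at all of these by Lemma~\ref{lem:valid}(1), because $\theta$ fixes its numerical parameters.
\end{proof}

\begin{corollary}[Conservativity]\label{cor:cons}
An arithmetic sentence is derivable in $\T$ if and only if it is provable in $\HA$. In particular, $\T$ is consistent.
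\end{corollary}

\begin{proof}
$\T$ contains $\HA$. For the converse, use Proposition~\ref{prp:sound}, Lemma~\ref{lem:valid}(4), and the conservativity of $\HAD$.
\end{proof}

\section{Completeness}
\label{sec:complete}

We now translate $\HAD$ back into $\T$. Let $A^*$ be the formula obtained from $A$ by relativizing to $\id{nat}$ and reading $\hat p(\bar u)$ as ``$\bar u$ are templates of the right types and $\Box p(\bar u)$''.

\begin{theorem}[Elimination]\label{thm:elim}
For every formula $B(\bar x)$ with all free variables displayed, $\T$ proves
\[
\forall\bar u\,\bigl((\valid B(\bar u))^*\equiv\Box B(\bar u)\bigr).
\]
\end{theorem}

\begin{proof}
Use induction on $B$. In each case we must show that $\Box$ obeys the clause that defines validity.

\emph{Atoms.} For an equation use Lemmas~\ref{lem:eval}(3) and~\ref{lem:sep}. For $\id{nat}\;t$ use (T1) and Lemma~\ref{lem:eval}(3,4). For a defined predicate use Lemma~\ref{lem:eval}(3).

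\emph{Constants and conjunction.} These cases are immediate, since there is an environment.

\emph{Existential quantification.} We need $\Box(\exists y\,B)(\bar u)\equiv\exists w\,\Box B(\bar u,w)$. The forward direction is Lemma~\ref{lem:wit}, and the other is immediate.

\emph{Disjunction.} Assume $\Box(B\lor C)(\bar u)$. Apply Lemma~\ref{lem:wit} to $(y=z\land B)\lor(y=s\,z\land C)$. The witness is a numeral. If it is $z$, then $\Box B(\bar u)$, and otherwise $\Box C(\bar u)$. The converse is immediate.

\emph{Universal quantification.} We need $\Box(\forall y\,B)(\bar u)\equiv\forall\theta\,\forall w\,\Box B(\bar u\theta,w)$. The forward direction holds because instances of $\bar u\theta$ are instances of $\bar u$. Conversely, let $e$ and $y$ be given. Lemma~\ref{lem:name}(1) gives $w$ and $e'$ with $\sem{\bar u}{e'}=\sem{\bar u}{e}$ and $\sem{w}{e'}=y$. Then $\Box B(\bar u,w)$ gives $B(\sem{\bar u}{e},y)$.

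\emph{Implication.} We need $\Box(B\supset C)(\bar u)\equiv\forall\theta(\Box B(\bar u\theta)\supset\Box C(\bar u\theta))$. The forward direction is as in the previous case. Conversely, let $\bar x$ be an instance of $\bar u$ that satisfies $B$. Apply Reflection to the formula $B(\bar x)\land\id{inst}(\bar u,\bar x)$, whose parameters $\bar u$ are numbers. We obtain $\bar u'$ such that $\bar x$ is an instance of $\bar u'$, $\Box B(\bar u')$ holds, and every instance of $\bar u'$ is an instance of $\bar u$. By Lemma~\ref{lem:match}, $\bar u'=\bar u\theta$ for some $\theta$. The assumption gives $\Box C(\bar u')$, and hence $C(\bar x)$.
\end{proof}

\begin{theorem}[Relative Completeness]\label{thm:complete}
A sentence $B$ is derivable in $\T$ if and only if $\HAD$ proves $\valid B$.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prp:sound}. For the other, we check that $\T$ proves the translations of the axioms of $\HAD$. Induction is available for all formulas. By Theorem~\ref{thm:elim}, the axiom for $\hat p$ becomes $\Box p(\bar u)\equiv\forall\theta\,\Box B_p(\bar u\theta)$. This follows from the definition of $p$ and Lemma~\ref{lem:eval}(2). So if $\HAD$ proves $\valid B$, then $\T$ proves $(\valid B)^*$. By Theorem~\ref{thm:elim} it proves $\Box B$, which for a sentence is equivalent to $B$.
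\end{proof}

In particular, to derive a sentence $\forall\bar x(B\supset C)$ in $\T$, it suffices to prove in $\HAD$ that $C$ is valid wherever $B$ is.

\section{Related work}

The plan of Theorem~\ref{thm:elim} comes from the elimination of lawless sequences [Kreisel 1968; Troelstra and van Dalen 1988, Chapter 12]. Reflection corresponds to the axiom of open data, with templates in the place of initial segments. Lemma~\ref{lem:wit} plays the role of the continuity axiom. Here it is derived from choice for one variable, and the data contain binders.

Validity is forcing in a presheaf model over substitutions. Hofmann [1999] used such models to justify reasoning principles for higher-order abstract syntax, and Choice holds in them for a standard reason: representable objects are projective. Blechschmidt [2019] describes the properties of the generic model of a geometric theory by a general Nullstellensatz. Lemmas~\ref{lem:sep} and~\ref{lem:wit} are counterparts of the duality and projectivity axioms used in synthetic mathematics [Cherubini et al.\ 2023; Coquand et al.\ 2026]. What we add is a finitary first-order axiomatization for $\lambda$-terms with definitions and induction, together with an exact match to provability in arithmetic.

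Choice is often thought to conflict with higher-order abstract syntax, because it produces functions that are not $\lambda$-terms. For example, unique choice is inconsistent with the Theory of Contexts [Hofmann 1999; Honsell et al.\ 2001]. That argument defines a function by cases on an equality, and $\T$ does not assume that equality is decidable.

\section*{Part III: DIRECT REASONING ABOUT SPECIFICATIONS}

We apply completeness to the specification logic of McDowell and Miller [2002]. We first determine which metatheorems $\T$ proves about it. We then construct the direct encoding, give examples, and show that a departure from classical logic is necessary.

\section{Representation and analysis of the specification logic}
\label{sec:spec}

Assume object types $\id{prp}$ of propositions and $\id{atmlst}$ of lists of atoms, the latter with constants $\id{nil}$ and $::$. A \emph{goal} is a term of type $\id{prp}$ of the form
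\[
G::=\atom{A}\mid\id{tt}\mid G\with G\mid A\Rightarrow G\mid\textstyle\bigwedge_\sigma x.G,
\]
where $A$ is any term of type $\id{atm}$ and $\sigma$ is an open object type. A \emph{specification} $\Pg$ is a finite set of clauses ``$H_i$ if $G_i$''. Here $H_i$ has type $\id{atm}$, $G_i$ is a goal, and their free variables $\bar y_i$ have admissible object types.

We assume that $\D$ contains Table~\ref{tab:seq}. Apart from $\hyp$, this is McDowell and Miller's encoding with explicit sequents, in which $\forall$ represents $\bigwedge$. We write $L\rhd G$ for $\exists n(\id{nat}\;n\land\id{seq}_n\,L\;G)$, and $\rhd G$ when $L$ is $\id{nil}$.

\begin{table}[t]
\caption{Definitional clauses for a specification and for contexts}
\label{tab:seq}
\[
\begin{array}{rcl}
\hline\rule{0pt}{14pt}
\id{prog}\;H_i\;G_i &\triangleq& \top\\
\id{element}\;A\;(A'::L) &\triangleq& A=A'\lor\id{element}\;A\;L\\
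\hyp\;(A'\push g)\;A &\triangleq& A=A'\lor\hyp\;g\;A\\[5pt]
\id{seq}_n\,L\;\atom{A} &\triangleq& \id{element}\;A\;L\\
\id{seq}_n\,L\;\id{tt} &\triangleq& \top\\
\id{seq}_{s\,n}\,L\;(G\with G') &\triangleq& \id{seq}_n\,L\;G\land\id{seq}_n\,L\;G'\\
\id{seq}_{s\,n}\,L\;(A\Rightarrow G) &\triangleq& \id{seq}_n\,(A::L)\;G\\
\id{seq}_{s\,n}\,L\;(\bigwedge_\sigma F) &\triangleq& \forall_\sigma x\;\id{seq}_n\,L\;(F\,x)\\
\id{seq}_{s\,n}\,L\;\atom{A} &\triangleq& \exists G(\id{prog}\;A\;G\land\id{seq}_n\,L\;G)\\[3pt]
\hline
\end{array}
\]
\end{table}

In arithmetic, derivability has its conventional definition. For a finite set $\Delta$ of templates of type $\id{atm}$, the relation $\Delta\vdash_n G$ is generated by the axioms $\Delta\vdash_n\id{tt}$ and $\Delta\vdash_n\atom{A}$ for $A\in\Delta$, and the rules
\[
\frac{\Delta\vdash_n G\quad\Delta\vdash_n G'}{\Delta\vdash_{n+1}G\with G'}\qquad
\frac{\Delta,A\vdash_n G}{\Delta\vdash_{n+1}A\Rightarrow G}\qquad
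\frac{\Delta\vdash_n F\,v}{\Delta\vdash_{n+1}\bigwedge F}\qquad
\frac{\Delta\vdash_n G_i(\bar u)}{\Delta\vdash_{n+1}\atom{H_i(\bar u)}}\,,
\]
where $v$ is a hole not in $\Delta$ or $F$. We write $\Delta\vdash G$ if this holds for some $n$. It is a $\Sigma_1$ relation. By the usual inductions, $\HA$ proves that $\vdash_n$ is preserved by substitution, by enlarging $\Delta$, and by increasing $n$. It also proves that $\Delta,A\vdash G$ and $\Delta\vdash\atom{A}$ imply $\Delta\vdash G$.

For a template $L$ of type $\id{atmlst}$ or $\id{ctx}$, let $|L|$ be the set of its entries up to the first tail that is not built by $::$ or $\push$.

\begin{lemma}\label{lem:seq}
$\HAD$ proves that $\id{element}\;A\;L$ is valid exactly when $A\in|L|$, that $\hyp\;g\;A$ is valid exactly when $A\in|g|$, and that $L\rhd G$ is valid exactly when $|L|\vdash G$.
\end{lemma}

\begin{proof}
The first two claims are inductions on $L$ and $g$. By Lemma~\ref{lem:valid}(2), $\id{prog}\;A\;G$ is valid exactly when $(A,G)$ is some $(H_i(\bar u),G_i(\bar u))$. Induction on $n$ now shows that $\id{seq}_n\,L\;G$ is valid exactly when $|L|\vdash_n G$, since each clause translates into the corresponding rule. For $\bigwedge$ this uses Lemma~\ref{lem:valid}(3), after renaming the hole $v$ of the rule so that it does not occur in $L$.
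\end{proof}

A \emph{statement about $\Pg$} is a sentence built from equations and formulas $L\rhd G$ by arbitrary connectives and quantifiers. For such a statement $B$, let $B^\sharp$ be $\valid B$ with the translation of each $L\rhd G$ replaced by $|L|\vdash G$. This is a sentence of pure arithmetic. A \emph{$\forall\exists$ statement} is one of the form $\forall\bar x(C\supset C')$, where $C$ and $C'$ are built from those same formulas by $\top$, $\bot$, $\land$, $\lor$ and $\exists$. Its \emph{ordinary reading} lets the variables range over templates and takes $\rhd$ to mean $\vdash$.

\begin{theorem}[Completeness for Metatheorems]\label{thm:meta}
A statement $B$ about $\Pg$ is derivable in $\T$ if and only if $\HA$ proves $B^\sharp$. A $\forall\exists$ statement is derivable in $\T$ if and only if Peano arithmetic proves its ordinary reading.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:seq}, $\HAD$ proves $\valid B\leftrightarrow B^\sharp$. The first claim follows from Theorem~\ref{thm:complete} and the conservativity of $\HAD$. For a $\forall\exists$ statement, the quantifiers over substitutions in $B^\sharp$ are absorbed by the outer quantifiers over templates. So $B^\sharp$ is equivalent to the ordinary reading, which is equivalent in $\HA$ to a $\Pi_2$ sentence. Peano arithmetic and $\HA$ prove the same $\Pi_2$ sentences [Friedman 1978].
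\end{proof}

As a special case, for a closed goal $G$ the theory $\T$ derives $\rhd G$ exactly when $\emptyset\vdash G$. The new axioms thus create no object-level theorems.

\section{The direct encoding}
\label{sec:direct}

Let $N$ and $S$ be predicates on atoms, given by arbitrary formulas. For a goal $G$, define the meta-level formula $G[N,S]$ by
\[
\begin{array}{c}
\atom{A}[N,S]=S\,A,\qquad \id{tt}[N,S]=\top,\qquad (G\with G')[N,S]=G[N,S]\land G'[N,S],\\[4pt]
(A\Rightarrow G)[N,S]=N\,A\supset G[N,S],\qquad (\bigwedge x.G)[N,S]=\forall x\;G[N,S].
\end{array}
\]
Thus $G[S,S]$ is the direct reading of $G$, with $S$ in both positive and negative positions. For $g:\id{ctx}$ we use the abbreviations
\[
\der\;g\;G\;=\;\exists L\bigl(\forall A(\id{element}\;A\;L\supset\hyp\;g\;A)\land L\rhd G\bigr),
\qquad \holds\;g\;A\;=\;\der\;g\;\atom{A}.
\]

\begin{theorem}[Direct Encoding]\label{thm:direct}
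For every specification $\Pg$, goal $G$ and predicate $S$, the universal closures of the following formulas are derivable in $\T$.

\smallskip
{\rm Clauses and case analysis:}
\[
\holds\;g\;A\;\equiv\;\hyp\;g\;A\;\lor\;\bigvee_i\exists\bar y_i\,(A=H_i\land G_i[\holds\;g,\,\holds\;g])
\]

{\rm Induction:}
\[
\forall A(\hyp\;g\;A\supset S\,A)\;\land\;\bigwedge_i\forall\bar y_i(G_i[\hyp\;g,\,S]\supset S\,H_i)\;\supset\;\forall A(\holds\;g\;A\supset S\,A)
\]

{\rm Substitution:}
\[
G[\hyp\;g,\,\holds\;g]\;\equiv\;G[\holds\;g,\,\holds\;g]
\]

{\rm Adequacy:}
\[
\rhd G\;\equiv\;\forall g\;G[\holds\;g,\,\holds\;g]
\]
\end{theorem}

\begin{proof}
We first show in $\HAD$ that $\der\;g\;G$ is valid exactly when $|g|\vdash G$. If $L$ witnesses validity, then $|L|\subseteq|g|$ and $|L|\vdash G$ by Lemma~\ref{lem:seq}, so $|g|\vdash G$. Conversely, let $L$ list $|g|$ and end in $\id{nil}$. Then $|L\theta|\subseteq|g\theta|$ for every $\theta$, so $L$ is a witness.

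Next we derive the following in $\T$, where $G$, $G'$, $F$, $A$ and $g$ are variables:
\begin{align}
\der\;g\;\id{tt}&\equiv\top, \label{eq:tt}\\
\der\;g\;(G\with G')&\equiv\der\;g\;G\land\der\;g\;G', \label{eq:and}\\
\der\;g\;(\textstyle\bigwedge F)&\equiv\forall x\;\der\;g\;(F\,x), \label{eq:all}\\
\der\;g\;(A\Rightarrow G)&\equiv(\holds\;g\;A\supset\der\;g\;G)\equiv(\hyp\;g\;A\supset\der\;g\;G), \label{eq:imp}\\
\holds\;g\;A&\equiv\hyp\;g\;A\lor\exists G(\id{prog}\;A\;G\land\der\;g\;G), \label{eq:atom}\\
\rhd G&\equiv\forall g\;\der\;g\;G. \label{eq:closed}
\end{align}
Line (\ref{eq:imp}) asserts that its three formulas are equivalent. By Theorem~\ref{thm:complete}, it suffices to show in $\HAD$ that the formulas in each line are valid at the same templates.

For (\ref{eq:tt}), (\ref{eq:and}) and (\ref{eq:atom}), inspect the last rule of a derivation. For (\ref{eq:all}), use Lemma~\ref{lem:valid}(3) as well. That lemma also gives (\ref{eq:closed}), because $\id{ctx}$ is an open type and a fresh hole of this type has no entries.

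For (\ref{eq:imp}), suppose that the first formula is valid, so that $|g|,A\vdash G$. Let $\theta$ satisfy $|g\theta|\vdash\atom{A\theta}$. Since $|g|\theta\subseteq|g\theta|$, we have $|g\theta|,A\theta\vdash G\theta$, and hence $|g\theta|\vdash G\theta$. So the second formula is valid. The second implies the third because hypotheses are derivable.

Now suppose that the third is valid. By (T3), $g$ ends in a hole $v$ that occurs neither in its entries nor in $A$ or $G$. Let $\theta$ replace $v$ by $A\push v$. Then
\[
A\theta=A,\qquad G\theta=G,\qquad |g\theta|=|g|\cup\{A\}.
\]
So $\hyp\;(g\theta)\;(A\theta)$ is valid, and the assumption gives $|g|,A\vdash G$. Hence $|g|\vdash A\Rightarrow G$, and the first formula is valid.

By (\ref{eq:tt})--(\ref{eq:imp}) and induction on a goal $G$, the theory $\T$ proves that $\der\;g\;G$ is equivalent both to $G[\holds\;g,\holds\;g]$ and to $G[\hyp\;g,\holds\;g]$. This gives Substitution. With (\ref{eq:atom}) it gives the clauses and case analysis, and with (\ref{eq:closed}) it gives Adequacy.

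For Induction, work in $\T$ and assume its two premises. Write $L\subseteq g$ for $\forall A(\id{element}\;A\;L\supset\hyp\;g\;A)$. We prove by complete induction on $n$ that $L\subseteq g$ and $\id{seq}_n\,L\;\atom{A}$ imply $S\,A$. If $A$ is an element of $L$, use the first premise. Otherwise $A=H_i$ and $\id{seq}_m\,L\;G_i$ for some $m<n$, and by the second premise it suffices to show $G_i[\hyp\;g,S]$. An external induction on a goal $G$ shows that, for all $m<n$ and $L'\subseteq g$, the formula $\id{seq}_m\,L'\;G$ implies $G[\hyp\;g,S]$. The atomic case is the induction hypothesis on $n$. In the case $A'\Rightarrow G$, the assumption $\hyp\;g\;A'$ gives $(A'::L')\subseteq g$. The other cases follow by unfolding $\id{seq}$.
\end{proof}

\section{Some examples}
\label{sec:examples}

\subsection{Simple typing}

Let $\Pg$ contain the usual clauses for simple typing and call-by-name evaluation. Write $m:_g t$ for $\holds\;g\;(\typeof\;m\;t)$, and $m:t$ for $\rhd\atom{\typeof\;m\;t}$. By Adequacy, $m:t$ is equivalent to $\forall g\,(m:_g t)$. One unfolding of $\id{seq}$, followed by Adequacy, gives
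\[
\id{abs}\;r:\id{arr}\;u\;t\;\equiv\;\forall g\,\forall x\,(x:_g u\;\supset\;r\,x:_g t).
\]
The main step of subject reduction infers $r\,n:t$ from $\id{abs}\;r:\id{arr}\;u\;t$ and $n:u$. It is now an instantiation followed by modus ponens.

Next suppose that abstractions carry the type of their variable. McDowell and Miller proved unicity of typing for PCF with the encoding of Table~\ref{tab:seq}, but their proof depended on the recursion construct of that language. The usual proof is an induction on derivations from sets $\Delta$ that assign types to distinct holes, and it can be carried out in $\HA$. By Theorem~\ref{thm:meta}, $\T$ derives
\[
\forall m\,\forall t_1\,\forall t_2\,(m:t_1\land m:t_2\supset t_1=t_2)
\]
for the simply typed $\lambda$-calculus, with the same encoding and without recursion.

\subsection{Natural deduction}

Let $\Pg$ consist of the introduction and elimination rules for implication and first-order universal quantification, stated for atoms $\id{pf}\;b$. Write $\mathrm{Tr}_g(b)$ for $\holds\;g\;(\id{pf}\;b)$. The four clauses give
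\[
\mathrm{Tr}_g(\id{imp}\;b\;c)\equiv(\mathrm{Tr}_g(b)\supset\mathrm{Tr}_g(c)),\qquad
\mathrm{Tr}_g(\id{all}\;f)\equiv\forall x\;\mathrm{Tr}_g(f\,x).
\]
So each context determines a truth predicate. By Adequacy, $\T$ proves that a formula is derivable exactly when it is true in every context. The formulas $b$ and $c$ may contain implications nested to any depth.

\subsection{Induction over abstractions}

Suppose that all open types are primitive and that $\id{app}$ and $\id{abs}$ are the only constants with target $\id{tm}$. Let $S$ be any predicate on $\id{tm}\to\id{tm}$. Then $\T$ derives $\forall R.\,S\,R$ from
\[
\begin{array}{l}
S(\lambda x.x),\qquad\forall y\;S(\lambda x.y),\\[2pt]
\forall M\,\forall N\,(S\,M\land S\,N\supset S(\lambda x.\,\id{app}\;(M\,x)\;(N\,x))),\\[2pt]
\forall R\,(\forall y\;S(\lambda x.\,R\,x\,y)\supset S(\lambda x.\,\id{abs}\;(R\,x))).
\end{array}
\]
To see this, fix templates for the parameters at which these premises are valid, and use induction on the size of a template $\lambda x.t$. The body $t$ is $x$, a hole, an application or an abstraction. In the last case, use Lemma~\ref{lem:valid}(3) with a fresh hole for $y$. Theorem~\ref{thm:complete} then applies. This principle needs no type of variables and no well-formedness predicate.

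\section{The failure of excluded middle}
\label{sec:classical}

Let $\Pg$ consist of the two natural deduction rules for implication. For distinct constants $a$ and $b$, let $\pi$ be Peirce's formula $\id{imp}\;(\id{imp}\;(\id{imp}\;a\;b)\;a)\;a$. It is not derivable from these rules.

\begin{proposition}\label{prp:classical}
Let $\mathcal{U}$ be a theory with a two-valued model in which $\rhd\atom{\id{pf}\;\pi}$ is false. There is no formula $Q_g(c)$, with any list $g$ of parameters, for which $\mathcal{U}$ proves the universal closures of
\[
(Q_g(c)\supset Q_g(d))\equiv Q_g(\id{imp}\;c\;d)\qquad\text{and}\qquad(\forall g\;Q_g(c))\supset\rhd\atom{\id{pf}\;c}.
\]
This applies to $\FOLDN$ with any stratified definition that defines $\id{seq}$, $\id{element}$ and $\id{prog}$ as in Table~\ref{tab:seq}.
\end{proposition}

\begin{proof}
By the first formula, $Q_g(\pi)$ is equivalent to $((Q_g(a)\supset Q_g(b))\supset Q_g(a))\supset Q_g(a)$. This follows from $Q_g(a)\lor\neg Q_g(a)$, so it is true in the model for all $g$. The second formula then makes $\rhd\atom{\id{pf}\;\pi}$ true, a contradiction.

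For $\FOLDN$, take all terms modulo conversion, over infinitely many variables of each type. Interpret $\id{nat}$ by the numerals, and the defined predicates by least fixed points, level by level. This is a two-valued model. If $\id{seq}_n\,\id{nil}\;\atom{\id{pf}\;\pi}$ were true in it for a numeral $n$, unfolding the definition would give a derivation of $\pi$.
\end{proof}

The underivability of $\pi$ is provable in $\HA$, by evaluation in the three-element Heyting algebra. So $\T$ refutes $\rhd\atom{\id{pf}\;\pi}$, and the same argument shows that $\T$ derives
\[
\neg\,\forall g\,(\mathrm{Tr}_g(a)\lor\neg\mathrm{Tr}_g(a)).
\]

The term model also settles a smaller point. McDowell and Miller considered an intermediate encoding with an undefined predicate $\hyp$ for hypotheses and a defined predicate $\id{conc}$ for conclusions. They expected its cut rule,
\[
\forall b\,\forall c\,\bigl(\exists i(\hyp\;b\supset\id{conc}_i\,c)\supset\exists i\,\id{conc}_i\,b\supset\exists i\,\id{conc}_i\,c\bigr),
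\]
to be derivable in $\FOLDN$. It is not. Interpret $\hyp$ as empty, and take $c=\atom{A}$ and $b=(c\Rightarrow c)$. Both premises are true. The conclusion is false, since each of their clauses that applies to an atom requires a hypothesis. In Theorem~\ref{thm:direct}, the corresponding principle is Substitution, and it holds because a context can always acquire another hypothesis.

\section{Related work}

The logic $\mathcal{G}$ of Abella treats eigenvariables by $\nabla$ and nominal abstraction, and represents hypothetical judgments by lists in an encoded specification logic [Gacek et al.\ 2011; 2012; Wang et al.\ 2013]. Hybrid takes a similar two-level approach inside a general proof assistant [Felty and Momigliano 2012]. We also use encoded sequents, to define $\holds$. The difference is that $\T$ proves them equivalent to formulas built with its own implication and quantifier.

Ground stratification admits negative occurrences that decrease a measure on closed atoms [Tiu 2012; Guermond and Nadathur 2025; Guermond 2026]. It covers logical relations, but not the direct typing rules. Let $I$ be the identity term. The rule for abstraction would put $\typeof\;I\;(\id{arr}\;T\;T)$ strictly above $\typeof\;(\id{app}\;I\;I)\;T$, while the rule for application would put it no higher.

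Sch\"urmann [2000] reasons about LF specifications in a separate meta-logic with declared context shapes. Modal and contextual type theories distinguish the function space used for representation from the one used for reasoning [Despeyroux et al.\ 1997; Pientka et al.\ 2019]. The prefix $\forall g$ in Theorem~\ref{thm:direct} expresses closedness much as their modality does. Popescu et al.\ [2010] build higher-order reasoning principles for particular calculi on top of first-order syntax in classical logic. Proposition~\ref{prp:classical} shows that a classical construction cannot yield Theorem~\ref{thm:direct} for all specifications.

The proof of (\ref{eq:imp}) uses the familiar Kripke model whose worlds are sets of hypotheses [Miller 1989]. A variable of type $\id{ctx}$ brings that model inside the logic. This parallels the use of a lawless parameter by Kreisel [1958] to connect intuitionistic validity with its topological semantics.

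\section{Conclusion}

For finite intuitionistic specifications with atomic hypotheses, direct higher-order abstract syntax is compatible with case analysis, induction and provable adequacy. Three axiom schemes over $\FOLDN$ suffice. They add no arithmetic strength, and they yield every statement about derivability whose validity $\HA$ can prove. McDowell and Miller remarked that a classical version of their meta-logic might be useful. Proposition~\ref{prp:classical} shows that the intuitionistic base is essential for direct encodings in general.

Several questions remain. The theory $\T$ is axiomatic, and an analytic sequent calculus for it, or for the principles of Theorem~\ref{thm:direct}, would be valuable for automation. The set of open types must be fixed in advance, because evaluation is defined by finitely many predicates. Finally, Theorem~\ref{thm:complete} applies to any finite stratified encoding of linear logic by explicit sequents, but we have no direct encoding of linear hypotheses. That would seem to require a linear meta-logic.

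\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small

\item Arai, T. 2011. Quick cut-elimination for strictly positive cuts. \emph{Annals of Pure and Applied Logic 162}. arXiv:1010.4111.

\item Blechschmidt, I. 2019. A general Nullstellensatz for generalised spaces. Talk at \emph{Category Theory 2019}, Edinburgh.

\item Cherubini, F., Coquand, T., and Hutzler, M. 2023. A foundation for synthetic algebraic geometry. arXiv:2307.00073.

\item Coquand, T., H\"ofer, J., and Sattler, C. 2026. Constructive higher sheaf models with applications to synthetic mathematics. In \emph{LICS 2026}. arXiv:2605.15126.

\item Despeyroux, J., Pfenning, F., and Sch\"urmann, C. 1997. Primitive recursion for higher-order abstract syntax. In \emph{TLCA 1997}.

\item Felty, A. and Momigliano, A. 2012. Hybrid: A definitional two-level approach to reasoning with higher-order abstract syntax. \emph{Journal of Automated Reasoning 48}. arXiv:0811.4367.

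\item Friedman, H. 1978. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669. Springer.

\item Gacek, A., Miller, D., and Nadathur, G. 2011. Nominal abstraction. \emph{Information and Computation 209}. arXiv:0908.1390.

\item Gacek, A., Miller, D., and Nadathur, G. 2012. A two-level logic approach to reasoning about computations. \emph{Journal of Automated Reasoning 49}. arXiv:0911.2993.

\item Guermond, N. 2026. Towards weak stratification for logics of definitions. arXiv:2602.03072.

\item Guermond, N. and Nadathur, G. 2025. Ground stratification for a logic of definitions with induction. arXiv:2510.12297.

\item Hofmann, M. 1999. Semantical analysis of higher-order abstract syntax. In \emph{LICS 1999}.

\item Honsell, F., Miculan, M., and Scagnetto, I. 2001. An axiomatic approach to metareasoning on nominal algebras in HOAS. In \emph{ICALP 2001}.

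\item Kreisel, G. 1958. A remark on free choice sequences and the topological completeness proofs. \emph{Journal of Symbolic Logic 23}.

\item Kreisel, G. 1968. Lawless sequences of natural numbers. \emph{Compositio Mathematica 20}.

\item McDowell, R. and Miller, D. 2002. Reasoning with higher-order abstract syntax in a logical framework. \emph{ACM Transactions on Computational Logic 3}. arXiv:cs/0003062.

\item Miller, D. 1989. A logical analysis of modules in logic programming. \emph{Journal of Logic Programming 6}.

\item Miller, D. 1991. A logic programming language with lambda-abstraction, function variables, and simple unification. \emph{Journal of Logic and Computation 1}.

\item Miller, D. and Tiu, A. 2005. A proof theory for generic judgments. \emph{ACM Transactions on Computational Logic 6}.

\item Pientka, B., Thibodeau, D., Abel, A., Ferreira, F., and Zucchini, R. 2019. A type theory for defining logics and proofs. In \emph{LICS 2019}. arXiv:1905.02617.

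\item Popescu, A., Gunter, E., and Osborn, C. 2010. Strong normalization for System F by HOAS on top of FOAS. In \emph{LICS 2010}.

\item Sch\"urmann, C. 2000. \emph{Automating the Meta Theory of Deductive Systems}. Ph.D. thesis, Carnegie Mellon University.

\item Tiu, A. 2012. Stratification in logics of definitions. In \emph{IJCAR 2012}.

\item Troelstra, A.~S. and van Dalen, D. 1988. \emph{Constructivism in Mathematics}, Vol.~II. North-Holland.

\item Wang, Y., Chaudhuri, K., Gacek, A., and Nadathur, G. 2013. Reasoning about higher-order relational specifications. In \emph{PPDP 2013}. arXiv:1302.2584.

\end{list}

\end{document}
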